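\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mas}{\mathtt{mas}}
\newcommand{\rc}{\rho_{\mathrm{cum}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{\bf From Bandits to Experts in Time:\\ Late and Cumulative Side Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with side observations that take time to arrive: playing action $i$ reveals its own loss at once, and the loss of action $j$ after $d(i,j)$ rounds. Our main result determines the minimax regret against oblivious adversaries, up to polylogarithmic factors, for every delay matrix and every horizon $T$. The answer is expressed through ordered families of independent sets and is attained in polynomial time. It implies that the $\sqrt{\alpha T}$ rate for an observability graph with $K$ actions and independence number $\alpha$ survives delays as long as $\alpha T/K$. For longer delays, the orientation of the arcs can change the regret by a polynomial factor. We also solve the variant in which an observation includes the running total of the observed action. There, a player who only observes the action it plays can already achieve regret $\wt O(\sqrt T+K)$. Both phenomena disappear against nonoblivious adversaries, for which we determine the rate at long horizons.
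\end{abstract}

\section{Introduction}

In sequential prediction, a player repeatedly picks one of $K$ actions and pays a loss set by an adversary. Its regret after $T$ rounds is the amount by which its total loss exceeds that of the best single action. How small the regret can be made depends on what the player gets to see. It is of order $\sqrt{T\ln K}$ in the expert setting, where all losses are revealed~\cite{CBL}, and of order $\sqrt{KT}$ in the bandit setting, where only the incurred loss is revealed~\cite{ACFS,AB}.

Mannor and Shamir~\cite{MS} described the intermediate cases by a graph, with an arc from $i$ to $j$ when playing $i$ reveals the loss of $j$. Alon, Cesa-Bianchi, Gentile and Mansour~\cite{ACGM} proved that at long horizons the optimal regret for any directed graph is $\sqrt{\alpha T}$ up to logarithms. Here $\alpha$ is the independence number, which ignores the orientation of the arcs. Later work removed the need to see the graph in advance~\cite{KNVM}, allowed missing self-loops~\cite{ACDK}, and sharpened the logarithms~\cite{EECC}. Koc\'ak and Carpentier~\cite{KC} found the rate at every horizon.

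In this theory, an observation is instantaneous and concerns the current round only. Delays have been studied separately and found to be expensive: postponing all feedback by $D$ rounds forces regret of order $\sqrt{DT\ln K}$~\cite{WO,CGMM,ZS}. The standard way of combining the two theories gives regret about $\sqrt{(\alpha+D)T}$ when side observations are $D$ rounds late. This suggests that they start losing value after $\alpha$ rounds and are worthless after $K$ rounds. We show that this picture is correct for nonoblivious adversaries, and far from correct for oblivious ones.

Our main result characterizes the regret against oblivious adversaries when each pair of actions has its own delay. For symmetric delays and long horizons the answer is, up to polylogarithmic factors,
\[
\max_{1\le\tau\le T}\sqrt{\tau\,\alpha(G_\tau)}~,
\]
where $G_\tau$ is the graph of arcs with delay below $\tau$. Thus the late game is only as hard as the hardest of the undelayed games ``play $\tau$ rounds on $G_\tau$''. In general, independent sets must be replaced by objects that we call \emph{ladders}. These are sensitive both to arc orientation and to domination. The case of delays in $\{0,\infty\}$ is the fixed-graph problem of~\cite{ACGM,KC}.

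Our second result concerns observations that look backward. Suppose that observing an action also reveals its total loss so far, as when one reads a counter. We again characterize the regret for every delay matrix and horizon. The independence number then drops out of the leading term. In particular, with no side observations at all, the expert rate is attainable up to polylogarithmic factors once $T\ge K^2$.

Both upper bounds come from one algorithm, Exp3-DUEL. It lacks the data to compute exponential weights, yet it reproduces their play in expectation. That only expected play matters against an oblivious adversary is familiar from lazy algorithms~\cite{KV}. Weights measured against a baseline~\cite{EKMW} and action-dependent learning rates~\cite{GSE} are also known devices. Our exploration rule adapts the online set cover algorithm of~\cite{AAABN}, and the distinction between exploring a set from inside and from outside comes from~\cite{KC}. Ordered families of independent sets were introduced by Wen, Han and Zhou~\cite{WHZ} for stochastic contextual bandits, and we extract them by a variant of their sequential domination argument.

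Among earlier models, the closest is that of Rakhlin and Sridharan~\cite{RS}, who derive variance-type bounds for immediate bandit feedback followed by delayed full information. In~\cite{HC}, delays depend on the observed action, with expert or bandit feedback. The temporal feedback graphs of~\cite{GS,LL} prescribe which rounds see which other rounds, independently of the actions played. We know of no earlier characterization for delays attached to pairs of actions, or for cumulative observations.

The applications that motivate observability graphs usually involve time. A retailer learns at once whether an advertised product sold, while the effect on related products shows up weeks later. A driver knows the duration of her own trip on arrival, and hears about other routes afterwards. Running totals are common too: the price of an asset, or the view count of a page, summarizes everything that happened while nobody was looking.

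\section{Learning protocol, notation, and preliminaries}\label{s:prel}

Let $V=\{1,\dots,K\}$, with $K,T\ge2$. The player knows $T$ and a \emph{delay matrix} $d:V\times V\to\{0,1,\dots\}\cup\{\infty\}$ with $d(i,i)=0$. In round $t$ it picks $I_t\in V$ and pays $\ell_{I_t,t}\in[0,1]$. For each $j$, a \emph{report} on $j$ is then issued, and it arrives at the end of round $t+d(I_t,j)$. An \emph{ordinary} report contains $\ell_{j,t}$. A \emph{cumulative} report also contains $L_{j,t}=\ell_{j,1}+\dots+\ell_{j,t}$. The regret is
\[
\max_{i\in V}\ \E\Bigl[\sum_{t=1}^T(\ell_{I_t,t}-\ell_{i,t})\Bigr]~.
\]
An \emph{oblivious} adversary fixes all losses in advance. A \emph{nonoblivious} one may let the losses of round $t$ depend on $I_1,\dots,I_{t-1}$. The minimax regret is the infimum over players of the worst-case regret. It is always $\Omega(\sqrt T)$, since this holds with full information~\cite{CBL}. We write $\Lambda=\ln(10KT)$, and $|x|=\sum_jx_j$ for a nonnegative vector $x$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $\Lambda$.

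For an integer $\tau\ge1$, let $S_i^\tau=\{j:d(i,j)<\tau\}$, and let $G_\tau$ be the graph with an arc from $i$ to each $j\in S_i^\tau$. A set $P$ \emph{dominates} $U$ if $U\subseteq\bigcup_{i\in P}S_i^\tau$. As in~\cite{ACGM}, $\alpha(G)$ is the independence number, $\gamma(G)$ is the least size of a set dominating $V$, and $\mas(G)$ is the largest size of a set inducing an acyclic subgraph. Self-loops are ignored in $\alpha$ and $\mas$.

A \emph{ladder of scale $\tau$}, where $1\le\tau\le T$, is a sequence of $M\le T/\tau$ disjoint sets $U_1,\dots,U_M\subseteq V$, not all empty, called \emph{rungs}. Each rung must be independent in $G_\tau$, and no arc of $G_\tau$ may go from a rung to an earlier rung. The \emph{size}, \emph{exposure} and \emph{value} of the ladder are
\[
N=\sum_m|U_m|~,\qquad \Delta=\max_{i\in V}\max_m|S_i^\tau\cap U_m|~,\qquad \min\Bigl\{\sqrt{\tau N},\ \frac{\tau}{\Delta}\Bigr\}~.
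\]
A ladder describes an attack. The adversary spends $\tau$ rounds on each rung, where it may hide a good action, and then spoils that rung. The actions of later rungs are still cheap to play, but reveal nothing about the current rung in time. The player must therefore test the $N$ actions one by one, or pay for bad actions that test at most $\Delta$ at once. We define
\begin{align*}
\rho&=\text{the largest value of a ladder},\\
\rc&=\text{the maximum of $\sqrt T$ and the values of the ladders with $N\ge\tau$}.
\end{align*}
A single action is a ladder of scale $T$, so $\sqrt T\le\rc\le\rho$. The largest size of a family of $M$ rungs in a graph $G$ is the parameter $\beta_M(G)$ of~\cite{WHZ}. It grows from $\alpha(G)$ to $\mas(G)$ as $M$ increases.

\section{Algorithms without Explicit Exploration: Nonoblivious Adversaries}\label{s:non}

We begin with what standard methods can do. They discard all reports later than some threshold and run exponential weights on the others. The best threshold is
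\[
h=\max\{\tau:\alpha(G_\tau)\ge\tau\}~,
\]
the largest number $h$ such that some $h$ actions have all their mutual delays at least $h$. Against nonoblivious adversaries, nothing better is possible.\footnote{Proofs are collected in the appendix.}

\begin{theorem}\label{t:non}
Against nonoblivious adversaries, with ordinary or cumulative reports, the minimax regret is $O(\Lambda\sqrt{hT})$. If $T\ge h^3$, it is $\Omega(\sqrt{hT})$.
\end{theorem}

For instance, if all side observations are at least $K$ rounds late, then $h=K$ and we are back to the bandit rate. The adversary in the lower bound holds each loss constant until the moment the player learns it, and then redraws it. An oblivious adversary does not know when that moment comes. The next section shows that this can be worth a factor of about $\sqrt K$ in regret.

\section{Algorithms with Explicit Exploration: Oblivious Adversaries}\label{s:obl}

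The following two theorems hold for all $K$, $T$ and $d$.

\begin{theorem}\label{t:main}
With ordinary reports, the minimax regret against oblivious adversaries is $\Omega(\rho)$ and $O(\Lambda^5\rho)$. The upper bound is attained with a number of arithmetic operations polynomial in $K$ and $T$, without computing $\rho$.
\end{theorem}

\begin{theorem}\label{t:cum}
With cumulative reports, the minimax regret against oblivious adversaries is $\Omega(\rc)$ and $O(\Lambda^6\rc)$. Given any $r\ge\rc$, regret $O(\Lambda^6r)$ is attained with polynomially many arithmetic operations. The lower bound holds even if a report on $j$ issued in round $t$ lists all of $\ell_{j,1},\dots,\ell_{j,t}$.
\end{theorem}

Before describing the algorithm, we translate these results into familiar graph parameters.

\begin{corollary}\label{c:main}
\begin{enumerate}
\item If $T\ge K^4$, then $\rho=\max_{\tau\le T}\sqrt{\tau\,\beta_{\lfloor T/\tau\rfloor}(G_\tau)}$. For symmetric $d$ this equals $\max_{\tau\le T}\sqrt{\tau\,\alpha(G_\tau)}$.
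\item Let $\alpha$ be the independence number of the graph of all finite delays. If these delays are at most $\max\{\sqrt{\alpha T},\,\alpha T/K\}$, then $\rho\le\sqrt{\alpha T}$.
\item We have $\rc\le\max\bigl\{\sqrt T,\ \min\{\mas(G_1),\sqrt{\gamma(G_1)T}\}\bigr\}$. With no side observations, $\rc=\max\{\sqrt T,\min\{K,T\}\}$.
\end{enumerate}
\end{corollary}

By the second item, side observations keep their full long-horizon value even when they are late by a fixed fraction of the whole game. Beyond that point, domination and independence numbers no longer determine the regret.

\begin{fact}\label{f:orient}
Let $K=n^2$, and let $T\ge K^4$ be a multiple of $n$. There is a matrix $d$ with $\rho=K^{1/4}\sqrt T$ whose symmetrization $\min\{d(i,j),d(j,i)\}$ has $\rho=\sqrt T$. The two matrices have the same $\alpha(G_\tau)$ and the same $\gamma(G_\tau)$ for every $\tau$.
\end{fact}

We now turn to Exp3-DUEL, displayed in Figure~\ref{a:duel}. The algorithm maintains a reference loss $y_t$ and measures every action against it. The \emph{lead} of action $j$ is
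\[
X_{j,t}=\sum_{s<t}g_{j,s}~,\qquad g_{j,s}=y_s-\chi_s\,\ell_{j,s}~.
\]
Here $\chi_s$ is a multiplier of mean one, defined from the die roll $F_s$ of round $s$. We take $\chi_s=\frac32\Ind{F_s\ge3}$ for ordinary reports and $\chi_s=1$ for cumulative ones. Each action has a \emph{level} $k_j\in\{0,\dots,\lfloor\log_2T\rfloor\}$, which never decreases, and we write $A^k=\{j:k_j\le k\}$. With $\eta_k=2^{-k}\eta$, the \emph{weight} of $j$ is
\[
w_{j,t}=f_{k_j}(X_{j,t})~,\qquad f_0(z)=\frac{e^{\eta z}}{K}~,\qquad f_k(z)=e^{\eta_kz+2\Lambda}\quad(k\ge1)~.
\]

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Parameters:} block length $H$, learning rate $\eta$. All levels start at $0$.

\textbf{For} each block of $H$ rounds:
\begin{enumerate}
\item Compute a pilot estimate $\wt X_j$ of the current lead of each $j$ (zero in the first block).
\item If $\eta_{k_j}\wt X_j\le-8\Lambda$ and $k_j<\lfloor\log_2T\rfloor$, increase $k_j$ by one.
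\item Set $\wt w_j=f_{k_j}(\wt X_j)$, $\wt W=|\wt w|$ and $u=\wt w/\wt W$. Draw $J,J'$ independently from $u$.
\item Compute an exploration vector $x\ge0$ with $|x|\le\frac12$, and set $\mu=x+(1-|x|)u$.
\item In each round $t$ of the block, roll a fair die $F_t\in\{1,\dots,6\}$.
\begin{itemize}
\item If $F_t=1$, draw $I_t$ from $u$. If $F_t\in\{2,3\}$, draw $I_t$ from $\mu$.
\item If $F_t=4$, play $J$. If $F_t=5$, play $J'$.
\item If $F_t=6$, compute estimates $\wh w,\wh w'$ of $w_{J,t},w_{J',t}$. Let $\phi_t$ be
\[
\tfrac12+3\bigl(\wh w/u_J-\wh w'/u_{J'}\bigr)
\]
clipped to $[0,1]$. Play $J$ with probability $\phi_t$, and $J'$ otherwise.
\end{itemize}
Set $y_t=6\,\ell_{I_t,t}\,\Ind{F_t=1,\ \wt W\le2}$.
\end{enumerate}
\end{minipage}}
\caption{Exp3-DUEL. The estimates and the vector $x$ are specified in the appendix.}
\label{a:duel}
\end{figure}

The player cannot compute the weights, because it lacks the necessary reports. Close approximations are not enough either, since a one percent error that is correlated with the losses can cost linear regret. Exp3-DUEL therefore keeps two estimates. A rough one, built from the \emph{pilot rounds} ($F_t\le2$), makes all nonlinear decisions. A second one, built from the other rounds, is unbiased given the pilot, or nearly so. It enters linearly, through a duel between two sampled actions, and cancels the error of the pilot in expectation. The most recent losses are needed for these two actions only, and the player can sample them by playing those actions.

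Both estimates require explicit exploration. The cost of exploring an action telescopes, and so it is small while the lead of that action stays in a bounded range. An action that falls far behind moves to the next level, where its range doubles and it needs half as much exploration. As levels never decrease, choosing $x$ amounts to dominating the shrinking sets $A^k$ in each graph $G_\tau$. We show that ladders are the only obstruction to doing this cheaply.

\section{Conclusions and open questions}

We have determined how the value of a side observation depends on when it arrives and on whether it includes a running total. Against an oblivious adversary, a player who sees its own loss promptly can make use of very stale information about the other actions. Against a nonoblivious adversary it cannot. Several questions remain.
\begin{enumerate}
\item Our bounds concern expected regret. What holds with high probability, and what are the right logarithmic factors?
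\item A report could cover the last $m$ rounds, interpolating between Theorems~\ref{t:main} and~\ref{t:cum}. Without delays, we conjecture the long-horizon rate $\sqrt{(1+\alpha/m)T}$ up to logarithms.
\item We assumed a fixed and known matrix with zero diagonal. Unknown or changing delays, and actions that do not observe themselves, are not covered.
\end{enumerate}

\appendix
\section{Technical lemmas and proofs}

The lower bounds use the following remark. If a player has regret at most $R$ against every adversary in a class, then its expected regret relative to a fixed action is at most $R$ against a random adversary from that class. We write $\mathrm{kl}$ for the divergence between Bernoulli laws.

\begin{proof}[Proof of Theorem~\ref{t:non}]
\emph{Upper bound.} We combine implicit exploration~\cite{KNVM} with the drift argument of~\cite{GJ}. The graph $G_{h+1}$ has independence number $\alpha\le h$. Let $\eta=1/\sqrt{hT}$. Draw $I_t$ from $p_t$, where
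\[
p_{j,t}\propto\exp\Bigl(-\eta\sum_{s<t-h}\wh\ell_{j,s}\Bigr),\qquad
\wh\ell_{j,s}=\frac{\ell_{j,s}\Ind{d(I_s,j)\le h}}{q_{j,s}+\eta}~,\qquad
q_{j,s}=\sum_{i:\,d(i,j)\le h}p_{i,s}~.
\]
Lemma~1 of~\cite{KNVM} states that, for any distribution $p_t$,
\[
Q_t:=\sum_j\frac{p_{j,t}}{q_{j,t}+\eta}\le2\alpha\ln\Bigl(1+\frac{\lceil K^2/\eta\rceil+K}{\alpha}\Bigr)+2~.
\]
Hence $Q_t=O(h\Lambda)$. Let $p'_{j,t}=\exp(-\eta\sum_{s\le t}\wh\ell_{j,s})/Z_t$, with $Z_t$ the normalizer. Jensen's inequality gives $\ln(Z_{t-1}/Z_t)\ge\eta\langle p'_t,\wh\ell_t\rangle$. Thus $\sum_t\langle p'_t,\wh\ell_t\rangle\le\sum_t\wh\ell_{i,t}+(\ln K)/\eta$ for all $i$. Moreover,
\[
p_{j,t}-p'_{j,t}\le\eta\,p_{j,t}\sum_{t-h\le s\le t}\wh\ell_{j,s}~.
\]
For $t-h\le s<t$, the vector $p_t$ is determined before round $s$, so $\E\sum_jp_{j,t}\wh\ell_{j,s}\wh\ell_{j,t}\le1$. For $s=t$ the same expectation is at most $\E Q_t$. Finally, $\E\langle p_t,\ell_t-\wh\ell_t\rangle\le\eta\,\E Q_t$ and $\E\wh\ell_{i,t}\le\E\ell_{i,t}$. The regret is therefore at most $(\ln K)/\eta+\eta\sum_t(h+2\E Q_t)=O(\Lambda\sqrt{hT})$.

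\emph{Lower bound.} We may assume $h\ge2$. Consider a player with regret at most $R$, and let $U$ be an independent set of $G_h$ of size $h$. Actions outside $U$ have loss $1$. Each $j\in U$ has a tape of independent bits, and its loss is the current bit. The tape advances whenever a report on $j$ arrives that was issued while the current bit was in use. For fixed tapes this is a nonoblivious adversary. At the start of each round, the player's view depends only on bits that the tapes have passed. The current bits are thus independent of that view.

Under $\Prob_0$ all bits are fair. Under $\Prob_j$ the bits of $j$ have mean $\frac12-\epsilon$, where $\epsilon=\frac1{16}\sqrt{h/T}$. Let $n_j$ count the plays of $j$, and $\nout$ the plays outside $U$. Then $\E_0\nout\le2R$. Fix $j\in U$ with $\E_0n_j\le T/h$.

A report on $j$ with delay below $h$ comes from a play of $j$ or a play outside $U$. Any other report can advance the tape only if the bit has been in use for more than $h$ rounds. So the tape of $j$ advances at most $n_j+\nout+T/h$ times. If $R>T/h$ we are done, since $T/h\ge\sqrt{hT}$. Otherwise, the chain rule bounds the divergence between the laws of the view under $\Prob_0$ and $\Prob_j$ by
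\[
\frac{4T}{h}\,\mathrm{kl}\bigl(\tfrac12,\tfrac12-\epsilon\bigr)\le\frac{16\epsilon^2T}{h}=\frac1{16}~.
\]
By Pinsker's inequality, $\E_jn_j\le T/2+T/4$. Hence $R\ge\epsilon(T-\E_jn_j)\ge\sqrt{hT}/64$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{t:main} and~\ref{t:cum}]
Consider a player with regret at most $R$, and a ladder with its empty rungs removed. If $N=1$ its value is at most $\sqrt T$, so let $N\ge2$. We may assume $R\le\tau/(32\Delta)$, as otherwise there is nothing to prove. Put $\epsilon=8R/\tau\le\frac14$. Fix $i_0\in U_M$ and let $U'_m=U_m\setminus\{i_0\}$. Divide the first $M\tau$ rounds into $M$ phases of length $\tau$.

Under $\Prob_0$, the losses in phase $m$ are as follows. Actions of $U'_m$ have independent Bernoulli losses of mean $\frac12+\epsilon$. Action $i_0$ and the actions of later rungs have loss $\frac12$. All other actions, called outside actions, have loss $1$. After phase $M$ all losses are zero. For $j\in U'_m$, the law $\Prob_j$ differs in two ways: $j$ has mean $\frac12-\epsilon$ in phase $m$, and all losses after phase $m$ are zero.

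For $j\in U'_m$, let $n_j$ count the plays of $j$ in phase $m$, and let $o_j$ count the rounds $t$ of phase $m$ with $j\in S^\tau_{I_t}$. Let $\nout$ count all plays of outside actions. Comparing with $i_0$ under $\Prob_0$, and with $j$ under $\Prob_j$, gives
\[
\epsilon\sum_j\E_0n_j+\tfrac12\E_0\nout\le R~,\qquad \epsilon(\tau-\E_jn_j)\le R~.
\]
Thus $\E_0n_j\le\tau/8$ and $\E_jn_j\ge7\tau/8$. So for every $j\in U'_m$, the laws of the actions up to the end of phase $m$ under $\Prob_0$ and $\Prob_j$ are at total variation distance at least $\frac34$.

By the ladder property, a round counted in $o_j$ is a play of $j$ or of an outside action. Therefore
\[
\sum_j\E_0o_j\le\sum_j\E_0n_j+\Delta\,\E_0\nout\le\frac\tau8+2\Delta R\le\frac\tau4~,
\]
and one of the $N-1$ actions $j$ has $\E_0o_j\le\tau/(2N)$. Only rounds counted in $o_j$ can deliver information on the phase-$m$ losses of $j$ before that phase ends.

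With ordinary reports, the chain rule and Pinsker's inequality now give
\[
2\Bigl(\frac34\Bigr)^2\le\E_0o_j\cdot\mathrm{kl}\bigl(\tfrac12+\epsilon,\tfrac12-\epsilon\bigr)\le\frac{\tau}{2N}\,16\epsilon^2=\frac{512R^2}{\tau N}~,
\]
so $R\ge\sqrt{\tau N}/22$. With reports of whole histories, the two experiments can be coupled to agree until the first round counted in $o_j$. Their distance is then at most $\E_0o_j$, which is at most $\frac12$ when $N\ge\tau$. This contradiction shows that $R>\tau/(32\Delta)$ for such ladders.
\end{proof}

We now analyze Exp3-DUEL against a fixed loss sequence. Let $\cP_t$ be the $\sigma$-field generated by $\min\{F_s,3\}$ and $I_s\Ind{F_s\le2}$ for $s<t$. We call this the \emph{pilot data}. The vectors $\wt X$ and $x$ will always be functions of the pilot data. The levels, $u$, $\mu$, the leads and the weights in round $t$ are then $\cP_t$-measurable. Since the pilot rounds never use $J$ and $J'$, these remain independent draws from $u$ given $\cP_t$.

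Let $\delta=1/200$. A block starting in round $t$ is \emph{accurate} if $\eta_{k_j}|\wt X_j-X_{j,t}|\le\delta$ for all $j$, with the levels taken before Step~2. We allow the algorithm to halt at the start of a block, as a function of the pilot data. Let $\sigma$ be the first round that is unplayed or lies in an inaccurate block. Then $\{t<\sigma\}\in\cP_t$. The ideal duel probability is
\[
\phi_t^*=\tfrac12+3\bigl(w_{J,t}/u_J-w_{J',t}/u_{J'}\bigr)~.
\]

\begin{lemma}\label{l:master}
Run Exp3-DUEL for at most $T$ rounds, with $H\ge\sqrt T$ and $\eta H\le\delta/12$. Assume the following.
\begin{enumerate}
\item[(a)] In each block played, $|x|\le\frac12$ and $x_j=\sum_kx_j^k\,\Ind{j\in A^k}+x'_j$ with nonnegative terms. Each $x^k_j$ is nondecreasing over time, $|x^k|\le2^{-k}$, and the sum of $|x'|$ over all blocks is at most $1$.
\item[(b)] With probability at least $1-1/T$, all blocks played are accurate.
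\item[(c)] The errors $e_t=\bigl|\E[\phi_t-\phi_t^*\mid\cP_t,J,J']\bigr|$ satisfy $\E\sum_{t<\sigma}e_t=O(\sqrt T)$.
\end{enumerate}
Then the expected regret over the rounds played, relative to any action, is $O(\Lambda^2/\eta)$.
\end{lemma}

\begin{proof}
\emph{Invariants.} The following statements hold throughout each block before $\sigma$, including just after its last round. Since $|g_{j,t}|\le6$, the quantity $\eta X_{j,t}$ moves by at most $\delta/2$ within a block. Hence
\begin{equation}\label{e:close}
\bigl|\ln(w_{j,t}/\wt w_j)\bigr|\le2\delta~.
\end{equation}
When $j$ enters a level $k\ge1$, we have $\eta_kX_{j,t}\le-4\Lambda+\delta$. Its new weight is thus at most $2e^{-2\Lambda}$.

In a block with $\wt W\le2$, such as the first one, (\ref{e:close}) gives $|w_t|\le2e^{2\delta}$. In any other block $y_t=0$, and no weight increases. The at most $KT$ level changes add less than $\frac12$ in total. Therefore
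\begin{equation}\label{e:W}
|w_t|\le3\qquad\text{and}\qquad\wt W\le4~.
\end{equation}
From $w_{j,t}\le3$ we get $X_{j,t}\le\Lambda/\eta$ at level $0$, and $X_{j,t}\le0$ at higher levels.

We also have $\eta_{k_j}X_{j,t}\ge-8\Lambda-2\delta$. At the top level this follows from $X_{j,t}\ge-\frac32T$. Below it, it follows from accuracy if Step~2 left $k_j$ unchanged. If Step~2 increased $k_j$, it follows by induction, because the rate was halved. Altogether,
\begin{equation}\label{e:range}
-9\Lambda/\eta_k\le X_{j,t}\le\Lambda/\eta\qquad\text{while }j\in A^k~.
\end{equation}

\emph{One round.} Let $t<\sigma$ and $\bar\ell_t=\langle u,\ell_t\rangle$. As $J$ and $J'$ are independent draws from $u$,
\[
\E\bigl[\phi_t^*\ell_{J,t}+(1-\phi_t^*)\ell_{J',t}\mid\cP_t\bigr]=\bar\ell_t+6\sum_jw_{j,t}(\ell_{j,t}-\bar\ell_t)~.
\]
Put $v_{j,t}=w_{j,t}+x_j/3$ and $\bar y_t=\E[y_t\mid\cP_t]$. Averaging over the die shows that $\E[\ell_{I_t,t}\mid\cP_t]$ is at most $\E[e_t\mid\cP_t]$ plus
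\[
\bar\ell_t+\sum_jv_{j,t}(\ell_{j,t}-\bar\ell_t)
=\bar y_t-\sum_jv_{j,t}(\bar y_t-\ell_{j,t})+(1-|v_t|)(\bar\ell_t-\bar y_t)~.
\]
The last term is never positive. Indeed, if $\wt W\le2$ then $\bar y_t=\bar\ell_t$. If $\wt W>2$ then $\bar y_t=0$, and $|v_t|>1$ by~(\ref{e:close}).

Now $\bar y_t-\ell_{j,t}=\E[g_{j,t}\mid\cP_t]$. By (b), the rounds from $\sigma$ on contribute at most $1$ to the expected regret. The expected regret relative to $i$ is therefore at most
\begin{equation}\label{e:master}
\E\Bigl[X_{i,\sigma}-\sum_{t<\sigma}\sum_j\bigl(w_{j,t}+\tfrac13x_{j,t}\bigr)g_{j,t}\Bigr]+O(\sqrt T)~,
\end{equation}
where a subscript $t$ on $x$ denotes its value in the block of $t$. We bound the bracket on every sample path. By~(\ref{e:range}), $X_{i,\sigma}\le\Lambda/\eta$.

\emph{The weights telescope.} Consider a maximal stretch of rounds in which $j$ has level $k$, and let $w^0$ be its weight at the start. From $e^z\le1+z+z^2$ for $|z|\le1$, summing over the stretch gives
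\[
-\sum_tw_{j,t}g_{j,t}\le\frac{w^0}{\eta_k}+36\eta\sum_tw_{j,t}~.
\]
The terms $w^0/\eta_k$ add up to $1/\eta$ at level $0$, and to at most $K\cdot2e^{-2\Lambda}\cdot2T/\eta\le1/\eta$ at the other levels. By~(\ref{e:W}), the weights contribute at most $2/\eta+108\eta T$ to~(\ref{e:master}).

\emph{Exploration telescopes.} Fix $j$ and $k$, and let $t'$ be the last round before $\sigma$ with $j\in A^k$. Summation by parts, with $x^k_{j,0}=0$, and~(\ref{e:range}) give
\[
-\sum_{t\le t'}x^k_{j,t}g_{j,t}=\sum_{t\le t'}(x^k_{j,t}-x^k_{j,t-1})X_{j,t}-x^k_{j,t'}X_{j,t'+1}\le\frac{18\Lambda}{\eta_k}\,x^k_{j,t'}~.
\]
By (a), the sum over $j$ is at most $18\Lambda/\eta$, and there are $O(\Lambda)$ levels. The vector $x'$ contributes at most $6H$. Since $\sqrt T\le H\le1/\eta$, the total is $O(\Lambda^2/\eta)$.
\end{proof}

The next two lemmas construct the exploration vector. In both, we fix a scale $\tau\le T$ and a \emph{price} $\pi\in[3\Lambda,T]$. All graph notions refer to $G_\tau$, and $S_i=S_i^\tau$. The first lemma refines the bound of~\cite{ACGM} on greedy dominating sets.

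\begin{lemma}\label{l:greedy}
For every $U\subseteq V$ there are sets $I\subseteq P\subseteq U$ and $P'\subseteq V$ such that $I$ is independent, $|S_i\cap I|\le\pi$ for all $i\in V$, the set $P\cup P'$ dominates $U$, and $|P|+\pi|P'|=O(\Lambda|I|)$.
\end{lemma}

\begin{proof}
Assume $U\neq\emptyset$. Let $I$ be a largest independent subset of $U$ with $|S_i\cap I|\le\pi$ for all $i$. For nonempty $Y\subseteq U$, put
\[
\lambda(Y)=\max\Bigl\{\max_{i\in Y}|S_i\cap Y|,\ \max_{i\in V}|S_i\cap Y|/\pi\Bigr\}\ge1~.
\]
We claim that $|Y|\le15\lambda(Y)|I|$. Sample each element of $Y$ independently with probability $p=1/(6\lambda(Y))$. The sample spans at most $p^2\lambda(Y)|Y|=p|Y|/6$ non-loop arcs in expectation. Its intersection with any $S_i$ has mean size at most $\pi/6$. By the Chernoff bound, that size exceeds $\pi$ with probability at most $2^{-\pi}\le K^{-2}$. Discard the whole sample if this happens for some $i$, which loses at most one element in expectation. Otherwise delete one endpoint of each arc. This shows $|I|\ge\frac56p|Y|-1$, and the claim follows because $|I|\ge1$.

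Now dominate $U$ greedily. With $Y$ the undominated part, pick an action attaining $\lambda(Y)$. Put it in $P$ at cost $1$ if it attains the first maximum, and in $P'$ at cost $\pi$ otherwise. The cost per newly dominated element is $1/\lambda(Y)\le15|I|/|Y|$. The total cost is thus at most $15|I|(1+\ln K)$. Finally, add $I$ to $P$.
\end{proof}

\paragraph{The procedure Cover.} The procedure receives one set $A\subseteq V$ per block, each contained in the previous one. The blocks are grouped into at most $T/\tau$ consecutive phases. Each action $i$ has an \emph{owned} mass $\xi_i$, initially $1/K$. It also has a \emph{rented} mass $\zeta_i$, reset to $1/(KT\pi)$ at the start of each phase. Action $j$ is \emph{covered} if
\[
\sum_{i:\,j\in S_i}\bigl(\xi_i\Ind{i\in A}+\zeta_i\bigr)\ge1~.
\]
A \emph{step of $j$} acts on all $i$ with $j\in S_i$. It multiplies $\zeta_i$ by $1+1/(K\pi)$ and, if $i\in A$, multiplies $\xi_i$ by $1+1/K$.

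At the start of each block, every $j\in A$ in turn makes steps until it is covered or has used up its \emph{allowance} for the phase. The allowance is one plus the number of steps that $j$ made in earlier phases. If all phases are single blocks, the allowance is unlimited. The output for the block is the vector $(\xi_i\Ind{i\in A}+\zeta_i)_{i\in V}$. The \emph{cost} so far is $|\xi|+\pi\sum_m|\zeta^{(m)}|$, where $\zeta^{(m)}$ is the latest value of $\zeta$ in phase $m$.

\begin{lemma}\label{l:cover}
Cover makes $O(K^2\Lambda)$ steps. For each $j$, only $O(\Lambda)$ phases contain a block in which $j\in A$ is left uncovered, and none do if phases are single blocks. The cost is $O(\Lambda^2N^*)$, where $N^*\ge1$ is the largest size of a ladder of scale $\tau$ and exposure at most $\pi$.
\end{lemma}

\begin{proof}
A mass is multiplied only while it is below $1$. So each $\xi_i$ is multiplied $O(K\Lambda)$ times in all, and each $\zeta_i$ is multiplied $O(K\pi\Lambda)$ times per phase. Every step of $j$ multiplies $\xi_j$, hence $j$ makes $O(K\Lambda)$ steps. A phase in which $j$ is left uncovered doubles its allowance, so there are $O(\Lambda)$ such phases. This proves the first two claims.

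The initial masses cost at most $2$ in total, and each step adds less than $1/K$. It remains to count the steps more carefully.

Let $A_m$ be the last set received in phase $m$. Go through the phases backward. For phase $m$, apply Lemma~\ref{l:greedy} to the part of $A_m$ not dominated by $\bigcup_{m'>m}P_{m'}$, obtaining $I_m,P_m,P'_m$. Since $I_{m'}\subseteq P_{m'}$, the sets $I_m$ are disjoint and no arc goes from one of them to an earlier one. Unless they are all empty, they form a ladder of exposure at most $\pi$. Hence
\[
\sum_m\bigl(|P_m|+\pi|P'_m|\bigr)=O(\Lambda N^*)~.
\]

Call a step of $j$ in phase $m$ \emph{safe} if $j\in A_m$. Such a $j$ is dominated by some $i\in P'_m$, or by some $i\in P_{m'}\subseteq A_m$ with $m'\ge m$. The step multiplies $\zeta_i$ in the first case and $\xi_i$ in the second. The number of safe steps is therefore
\[
O(K\Lambda)\sum_m\bigl(|P_m|+\pi|P'_m|\bigr)=O(K\Lambda^2N^*)~.
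\]
All unsafe steps of $j$ occur in the phase during which it leaves $A$. By the allowance rule, they outnumber its safe steps by at most one. The total number of steps is thus $O(K\Lambda^2N^*)$.
\end{proof}

We use Freedman's inequality~\cite{F} in the following form. If martingale differences $\varepsilon_s$ satisfy $|\varepsilon_s|\le v$, and their conditional variances surely sum to at most $v$, then
\begin{equation}\label{e:freedman}
\Prob\Bigl(\Bigl|\sum_s\varepsilon_s\Bigr|\ge z\Bigr)\le2e^{-z^2/(3v)}\qquad(0<z\le1)~.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}]
Fix a guess $r\ge\sqrt T$ for $\rho$, and set
\[
H=\lceil6\Lambda r\rceil~,\qquad\eta=\frac1{C_2\Lambda^2H}~,\qquad\nu=C_1\Lambda\eta~,\qquad\theta=\frac\eta\nu=\frac1{C_1\Lambda}~.
\]
The constant $C_1$ is chosen large, and then $C_2$ is chosen large in terms of $C_1$. In particular $\nu\le1$ and $\eta H\le\delta/12$. Until the last paragraph, constants in $O(\cdot)$ depend on neither. If $H>T/2$, any player has regret $O(\Lambda r)$, so assume $H\le T/2$.

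Pad the game with zero losses to $2B$ blocks, where $B=\lceil T/(2H)\rceil$. As in~\cite{WO}, run independent copies of the algorithm on the odd and on the even blocks. We analyze one copy and number its blocks $1,\dots,B$. It plays at most $BH\le T$ rounds. A report issued in its block $b'$ with delay below $(b-b')H$ arrives before its block $b$ starts.

\emph{Exploration.} For each level $k$ and each $a\in\{0,\dots,\lfloor\log_2B\rfloor\}$, run Cover on the sets $A^k$, with scale $\tau=2^aH$, price $\pi=\tau/(2r)$, and phases of $2^a$ blocks. Note that $\tau\le T$ and $\pi\ge3\Lambda$, and that there are $\lceil T/(2\tau)\rceil\le T/\tau$ phases. Let $x$ be the sum of the outputs, that of instance $(k,a)$ being multiplied by $2^{a-k}\nu$. The copy halts if, for some $k$,
\begin{equation}\label{e:halt}
\sum_a2^a\nu\cdot\mathrm{cost}(k,a)>\tfrac14~.
\end{equation}

Let $x^k$ collect the scaled owned masses of the instances of level $k$, and let $x'$ collect all scaled rented masses. Before halting, $|x^k|\le2^{-k}/4$ and $|x|\le\frac12$. The rented masses of instance $(k,a)$, summed over all blocks, are at most $2^a\,\mathrm{cost}(k,a)/\pi\le\mathrm{cost}(k,a)$. So condition (a) of Lemma~\ref{l:master} holds.

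If $r\ge\rho$, the copy never halts. Indeed, a ladder of scale $\tau$ and exposure $\Delta\le\pi$ has $\tau/\Delta\ge2r>\rho$. It must then have $\sqrt{\tau N}\le\rho$, so $N^*\le r^2/\tau$. By Lemma~\ref{l:cover}, the left side of~(\ref{e:halt}) is
\[
O(\Lambda^3\nu r^2/H)=O(\Lambda\nu H)=O(C_1/C_2)~.
\]

\emph{Observation probabilities.} Fix a block $b$, an action $j$ and a level $k$. For a round $s$ in a block $b'<b$, with $\mu$ the distribution of block $b'$, define
\[
q_s=\sum_{i:\,d(i,j)<(b-b')H}\mu_i~,\qquad \omega_s=\frac{\Ind{d(I_s,j)<(b-b')H}}{q_s}~.
\]
If $\omega_s\neq0$, then $\ell_{j,s}$ is known when block $b$ starts. We claim that, over the rounds $s$ before block $b$ in which $j\in A^k$,
\begin{equation}\label{e:var}
\frac{\eta_k}{q_s}\le\theta\qquad\text{and}\qquad\sum_s\frac{\eta_k^2}{q_s}=O(\theta)~.
\end{equation}
For such a block $b'$, let $a(b')$ be the largest $a$ such that $2^a\le b-b'$ and instance $(k,a)$ covers $j$ in block $b'$. It exists because instance $(k,0)$ always covers $j$. Then $q_s\ge2^{a(b')-k}\nu$, which gives the first bound.

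If $a(b')=a$, then either $b-b'<2^{a+1}$, or instance $(k,a+1)$ leaves $j$ uncovered in block $b'$. By Lemma~\ref{l:cover}, this happens for $O(2^a\Lambda)$ blocks. Summing over $a$ gives $\sum_s1/q_s=O(2^kH\Lambda^2/\nu)$. Since $\eta H\Lambda^2\le1$, the second bound follows.

\emph{The pilot estimate.} At the start of block $b$, set
\[
\wt X_j=\sum_{s\text{ before block }b}\bigl(y_s-6\,\Ind{F_s=2}\,\omega_s\,\ell_{j,s}\bigr)~.
\]
For fixed $(b,j,k)$, consider the terms
\[
\eta_k\,\ell_{j,s}\bigl(\chi_s-6\,\Ind{F_s=2}\,\omega_s\bigr)\,\Ind{j\in A^k\text{ in round }s}~,
\]
taken to be zero after halting. They are martingale differences with respect to the pilot data. Each is at most $6\eta_k/q_s$ in absolute value and has conditional variance at most $8\eta_k^2/q_s$. By~(\ref{e:var}) and~(\ref{e:freedman}), for $C_1$ large their sum exceeds $\delta$ in absolute value with probability at most $2e^{-4\Lambda}$. If $j$ has level $k$ just before block $b$, this sum is $\eta_k$ times the error of $\wt X_j$. A union bound over at most $e^{2\Lambda}$ triples gives condition (b).

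\emph{The duel estimate.} Let $t$ lie in block $b$, let $j=J$, and let $k$ be its level. Put $Z_s=4\,\Ind{F_s=3}\,\omega_s$ for $s$ in earlier blocks. For $s<t$ in block $b$, put $Z_s=4\,\Ind{F_s=4}$ and $q_s=1$. The bounds~(\ref{e:var}) remain valid with these rounds included. With $\lambda_s=1-e^{-\eta_k\chi_s\ell_{j,s}}$, define
\[
\wh w=f_k\Bigl(\sum_{s<t}y_s\Bigr)\prod_{s<t}(1-Z_s\lambda_s)~.
\]
The player can compute this, since it knows $\ell_{j,s}$ whenever $Z_s\ne0$. Define $\wh w'$ in the same way from $J'$, with face $5$ in place of face $4$. We have
\[
\frac{\wh w}{w_{j,t}}=\prod_{s<t}(1+\varepsilon_s)~,\qquad\varepsilon_s=(1-Z_s)\frac{\lambda_s}{1-\lambda_s}~.
\]

Condition on $\cP_t$, $J$ and $J'$. This fixes all $\lambda_s$, $q_s$ and distributions $\mu$. In pilot rounds $\chi_s=0$, so $\varepsilon_s=0$. In the other rounds the faces are independent and uniform on $\{3,4,5,6\}$. The draws from $\mu$ in those rounds are independent as well, because they never influence the pilot data. So the corresponding $Z_s$ are independent with mean $1$, and $\wh w$ has conditional mean exactly $w_{j,t}$. Thus $e_t$ is due to clipping alone.

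Since $\lambda_s/(1-\lambda_s)\le2\eta_k$, (\ref{e:var}) gives $|\varepsilon_s|\le8\theta$ and $\sum_s\E\varepsilon_s^2=O(\theta)$. For $C_1$ large, it follows that $\E(\wh w/w_{j,t})^2\le2$. Also $|\ln(1+\varepsilon_s)|\le2|\varepsilon_s|$ and $|\E\ln(1+\varepsilon_s)|\le\E\varepsilon_s^2$. Applying~(\ref{e:freedman}) to the centered logarithms, we find that $|\ln(\wh w/w_{j,t})|\le\delta$ except with probability $2e^{-4\Lambda}$. The same holds for $\wh w'$.

Let $t<\sigma$. If both estimates have this accuracy, then~(\ref{e:close}) and~(\ref{e:W}) give
\[
3\bigl|\wh w/u_J-\wh w'/u_{J'}\bigr|\le12\bigl(e^{3\delta}-e^{-3\delta}\bigr)<\tfrac12~,
\]
and no clipping occurs. In any case, clipping changes the value by at most $3(\wh w/u_J+\wh w'/u_{J'})$, which has second moment $O(1)$. By Cauchy--Schwarz, $e_t=O(e^{-2\Lambda})$. This gives condition (c).

\emph{Conclusion.} Stop both copies as soon as one halts. Given the randomness of the other copy, this is a halting rule allowed in Lemma~\ref{l:master}. The expected regret of the run, relative to any action, is therefore $O(\Lambda^2/\eta)=O(\Lambda^5r)$. Start with $r=\sqrt T$. After each halt, double $r$ and restart with fresh randomness on the remaining losses, padded with zeros to length $T$. No run with $r\ge\rho$ halts, so the guesses sum to at most $4\rho$, and the regret is $O(\Lambda^5\rho)$. The running time is polynomial by Lemma~\ref{l:cover} and the explicit formulas above.
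\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:cum}]
Let $r\ge\rc$, $H=\lceil6\Lambda r\rceil$, $\eta=1/(C_2\Lambda^3H)$ and $\nu=C_1\Lambda\eta$, with constants chosen in the same order as before. Run a single copy on $\lfloor T/H\rfloor$ blocks. The leftover rounds cost at most $H$, and in particular we may assume $H\le T$. Since $\chi_s=1$, a report on $j$ issued in round $s$ determines $X_{j,s+1}$.

\emph{Exploration.} For each $k$, run Cover on $A^k$ with scale $H$, price $H/(2r)$ and single-block phases. Multiply its output by $2^{-k}\nu$, and let $x$ be the sum over $k$. A ladder of scale $H$ with exposure at most $H/(2r)$ and size at least $H$ would have value at least $2r>\rc$. Hence $N^*<H$, and $\nu\cdot\mathrm{cost}=O(\nu\Lambda^2H)=O(C_1/C_2)$ is at most $\frac14$. Condition (a) follows as before.

\emph{The pilot estimate.} Say that round $s$ \emph{reads} $j$ if $F_s=2$ and $d(I_s,j)<H$. For a block starting in round $t$, let $s$ be the last round before $t-H$ that reads $j$, with $s=0$ if there is none. Set $\wt X_j=X_{j,s+1}$. The error is at most $6(t-s-1)$.

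Suppose $j$ has level $k$ and the error exceeds $\delta/\eta_k$. Since $\eta H\le\delta/12$, the $n=\lfloor\delta/(12\eta_k)\rfloor$ rounds preceding $t-H$ exist and none of them reads $j$. While $j\in A^k$, each round reads $j$ with conditional probability at least $2^{-k}\nu/6$. The event thus has probability at most
\[
\exp(-n2^{-k}\nu/6)\le\exp(-\delta C_1\Lambda/144)~.
\]
For $C_1$ large, a union bound gives condition (b).

\emph{The duel estimate.} Let $\wh w=w_{J,s+1}$, where $s<t$ is the last round of the current block with $F_s=4$. If there is none, let $\wh w=\wt w_J$. Define $\wh w'$ and $s'$ likewise from $J'$ and face $5$. For $t<\sigma$, (\ref{e:close}) and~(\ref{e:W}) show that $\phi_t^*\in[0,1]$ and that no clipping occurs. If $s$ and $s'$ both exist, then $|\phi_t-\phi_t^*|=O(\eta(2t-s-s'))$, which is $O(\eta)$ in expectation. The expected number of rounds per block in which one of them is missing is at most $12$. So $\E\sum_{t<\sigma}e_t=O(\eta T+T/H)=O(\sqrt T)$.

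Lemma~\ref{l:master} now gives regret $O(\Lambda^2/\eta)=O(\Lambda^6r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
1. Ladders with $\tau N<T$ affect neither side. If $\tau N\ge T\ge K^4$, then $\tau\ge N^3\ge N\Delta^2$, so the value is $\sqrt{\tau N}$. For symmetric $d$, the union of the rungs is independent.

2. Let $D$ be the largest finite delay. A ladder of scale $\tau>D$ has $N\le\alpha T/\tau$. A ladder of scale $\tau\le D$ has value at most $\min\{D,\sqrt{DK}\}\le\sqrt{\alpha T}$.

3. Consider a ladder with $N\ge\tau$. Its value is at most $\tau\le N$, and the union of its rungs is acyclic in $G_\tau$, hence in $G_1$. So the value is at most $\mas(G_1)$. Each rung has at most $\gamma(G_1)\Delta$ elements, so $\tau\le N\le\gamma(G_1)\Delta T/\tau$, which gives $\tau/\Delta\le\sqrt{\gamma(G_1)T}$. With no side observations, the value is at most $\tau\le\min\{K,T\}$. Equality holds for the single rung $V$ at scale $\min\{K,T\}$.
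\end{proof}

\begin{proof}[Proof of Fact~\ref{f:orient}]
Let the actions be the pairs $(p,m)\in\{1,\dots,n\}^2$. Set the delay from $(p,m)$ to $(p,m')$ to zero when $m\le m'$, and set all other delays to $T/n$. For $\tau>T/n$, the graph $G_\tau$ is complete for both matrices. For $\tau\le T/n$, it consists of $n$ disjoint total orders, which become $n$ disjoint cliques after symmetrization. In both cases $\alpha=\gamma=n$.

By Corollary~\ref{c:main}, the symmetric matrix has $\rho=\sqrt T$. For $d$ itself, the sets $U_m=\{(p,m):p\le n\}$ form a ladder of scale $T/n$ and size $n^2$, and every ladder has $\tau N\le nT$. Hence $\rho=\sqrt{nT}$.
\end{proof}

\end{document}
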